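# Quasi-Polynomial Bounds on the Value of Adaptivity in On-Time Routing with Independent Edge Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two travellers who face the same deadline in a graph with $n$ nodes and $m$ independent random edge lengths. The first fixes a path in advance and is on time with optimal probability $p>0$. The second chooses each edge after seeing the lengths of the edges already travelled, and is on time with optimal probability $A$. With $L=2+\ln(1/p)$, we prove that $A/p\le\exp(O(\log^5(mL)))$ for arbitrary distributions. No bound polynomial in $m$ and $L$ is possible: there are series-parallel graphs with scaled Bernoulli lengths in which $L=O(m)$ and $A/p=m^{\Omega(\log m)}$. Recomputing the best path at every node can fall short of the optimum by the same superpolynomial factor. For normal lengths the ratio is $O(nL\log(nL))$.

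## 1 Introduction

Choosing a route that meets a deadline is a basic problem of planning under uncertainty. Nikolova, Kelner, Brand and Mitzenmacher [14] study it for independent edge lengths, and seek the path most likely to be on time. Their path is fixed before departure, and they remark that their algorithms become adaptive if run again during the trip. How much is there to gain? Can a traveller who reacts to delays be exponentially more likely to arrive on time? Does recomputing the path collect this gain?

Several obstacles stand in the way of an answer. A policy may use exponentially many paths, so a union bound is of little use. The objective is discontinuous, so an argument that changes the deadline even slightly may lose all of the probability. The probabilities may also be exponentially small, so additive errors cannot be ignored.

We therefore keep the deadline exact and turn the question into one about counting the leaves of a decision tree. We show that many successful leaves force many successful outcomes along a single path. This requires no assumption on moments, tails or densities.

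### 1.1 Our Results

We call $A/p$ the *adaptivity gap*. Our main result, Theorem 1, bounds it by $\exp(O(\log^5(mL)))$ for all independent real edge lengths. The proof does not use the graph, and applies to any family of feasible sets.

Theorem 3 gives instances with $L=O(m)$ and gap $m^{\Omega(\log m)}$. Consider inputs of $b$ bits that list finitely supported distributions with rational probabilities. For these, $p>0$ implies $p\ge2^{-b}$, so the worst gap lies between
$$\exp(\Omega(\log^2 b))\qquad\text{and}\qquad\exp(O(\log^5 b)).$$
We do not determine the exact exponent. The same construction gives gap $2^{\Omega(m)}$ when $p$ may be doubly exponentially small, so Theorem 1 needs its dependence on $L$.

Recomputing the best path at every node is always within the factor of Theorem 1 of the optimal policy, and it can lose a factor $m^{\Omega(\log m)}$ with $L=O(m)$. Finally, for normal lengths, with zero variances allowed, the gap is $O(nL\log(nL))$ and can be $\Omega(\min\{n,1/p\})$.

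### 1.2 Related Work

Fan, Kalaba and Moore [8] formulate the adaptive on-time arrival problem. Hall [10] had shown earlier that policies can beat paths in time-dependent networks. For fixed paths and general discrete distributions, Li and Yuan [11] give an additive approximation scheme that relaxes the deadline.

The closest work is that of Niknami and Samaranayake [13] and Parmentier and Meunier [15], who use the adaptive optimum as a bound in a search for the best path. The former report that this works well on road networks, and note the lack of proofs about when the bound is poor. We know of no earlier general upper bound on $A/p$ beyond the union bound over paths.

Adaptivity gaps have been studied for stochastic knapsack [5], [3], orienteering [2] and probing [9], [17], where the objective is an expected reward. As in [9], we examine a random branch of the decision tree. Resampling along that branch is the idea behind decoupling of tangent sequences [6], whose classical inequalities compare moments or rescale the threshold.

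Our proof also borrows the absorbing method [16], dissociated sets [20], and union bounds over short descriptions as in sample compression [12]. Other borrowed steps are credited where they occur.

## 2 Problem definitions and two tools

### 2.1 Paths and policies

Let $G=(V,E)$ have $n$ nodes, $m$ edges, a source $S$ and a destination $T$. The edge lengths $X_e$ are independent real random variables, and $t$ is the deadline. Put
$$p=\max_\pi\ \Pr\Big(\sum_{e\in\pi}X_e\le t\Big),$$
where $\pi$ ranges over simple $ST$-paths.

A *policy* builds a simple path from $S$, one edge at a time. It learns the length of an edge only by travelling it, and it may be randomized. It succeeds if it reaches $T$ with total length at most $t$. Let $A$ be the supremum of the success probabilities of all policies. Then $A\ge p$, and $p=0$ implies $A=0$ by the union bound. We assume $p>0$ and write $L=2+\ln(1/p)$.

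All implied constants are absolute, and entropies use natural logarithms.

### 2.2 A martingale inequality

Let $x_1,\dots,x_k$ be random variables with finitely many values, and let $\nu_i$ be the conditional law of $x_i$ given $x_1,\dots,x_{i-1}$.

**Definition 1.** A *test* is a sequence of real functions $\psi_i(a,b)$ on pairs from the support of $\nu_i$, such that $\psi_i$ is determined by $x_1,\dots,x_{i-1}$ and $\psi_i(a,b)=-\psi_i(b,a)$. Its *score* is
$$\Lambda=\sum_{i=1}^k\ln\sum_b\nu_i(b)\exp\psi_i(x_i,b).$$

**Lemma 1.** *Every test satisfies $\Pr(\Lambda<-\lambda)\le\exp(-\lambda)$.*

*Proof.* The main step is a weighted form of a folklore inequality for reciprocal matrices. Condition on $x_1,\dots,x_{i-1}$ and write $\nu=\nu_i$ and $K=\exp\psi_i$. Put
$$g(a)=\sum_b\nu(b)K(a,b),\qquad \alpha=\sum_a\frac{\nu(a)}{g(a)}.$$
Since $K(a,b)K(b,a)=1$, the Cauchy–Schwarz inequality gives, for each $a$,
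$$\alpha^2\le g(a)\sum_b\frac{\nu(b)K(b,a)}{g(b)^2}.$$
Multiply by $\nu(a)/g(a)$ and sum over $a$. This yields $\alpha^3\le\sum_b\nu(b)/g(b)=\alpha$, so $\alpha\le1$.

Thus each factor of $\exp(-\Lambda)$ has conditional expectation at most 1. Hence $\mathbf E\exp(-\Lambda)\le1$, and Markov's inequality applies. ∎

### 2.3 Rounding a product distribution

The next lemma finds many outcomes whose sum is very close to its mean. Its proof iterates the Shapley–Folkman argument [18] while keeping track of entropy.

**Lemma 2.** *Let $N\ge2$ be an integer. Let $Y_1,\dots,Y_k$, with $k\le N$, be independent, with finite supports and joint entropy $H$. Let each $f_i$ take values in $[-1,1]^d$. Then at least $\exp(H-O(d^2\log^2N))$ vectors $y$ in the product of the supports satisfy*
$$\Big\|\sum_i f_i(y_i)-\mathbf E\sum_i f_i(Y_i)\Big\|_\infty\le8d+1.$$

*Proof.* Round all coordinates of the $f_i$ to the nearest multiple of $1/N$. This changes the left side by at most 1. Put $\Delta=4d^2\ln(2N^2+1)$. For the rounded functions we show, by induction on $k$, that at least $\exp(H-\Delta\log_2\max\{k,1\})$ vectors have deviation at most $8d$.

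If $k\le4d$, every vector qualifies, and there are at least $\exp H$ of them.

Otherwise split the variables into $4d$ groups, each of size at most $k/(4d)+1$. The sum of the $f_i$ over one group takes at most $(2N^2+1)^d$ values. For each possible sum $g$ of group $j$, let $H_j(g)$ be the entropy of that group conditioned on having sum $g$. Consider the following linear program in nonnegative variables $\alpha_j(g)$:
$$\text{maximize }\sum_{j,g}\alpha_j(g)H_j(g)\quad\text{subject to}\quad\sum_g\alpha_j(g)=1\ \ \forall j,\qquad\sum_{j,g}\alpha_j(g)\,g=\mathbf E\sum_if_i(Y_i).$$
The true laws of the group sums are feasible and have value at least $H-\Delta$. An optimal vertex has at most $5d$ nonzero variables, so at most $d$ groups use more than one sum.

A group that uses a single sum $g$ has at least $\exp H_j(g)$ assignments with that sum. For each other group, mix its conditional laws with weights $\alpha_j(g)$, and replace the mixture by the product of its marginals. The new law has mean sum $\sum_g\alpha_j(g)g$. By concavity and subadditivity, its entropy is at least $\sum_g\alpha_j(g)H_j(g)$.

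These other groups contain at most $k/4+d\le k/2$ variables. Apply the induction hypothesis to them jointly, under the new laws, and multiply the counts. ∎

## 3 The adaptivity gap with arbitrary distributions

**Theorem 1.** *For arbitrary independent real edge lengths,*
$$A\le p\cdot\exp\big(O(\log^5(mL))\big).$$
*The same holds if the paths are replaced by any family of subsets of $m$ elements, where a policy selects distinct elements irrevocably, sees each length after selecting it, and must stop at a member of the family.*

We derive this from a counting theorem, which is proved in Section 4. Consider a decision tree on at most $N$ variables with values in $\{0,\dots,N-1\}$, in which no branch queries a variable twice. Value $a$ of variable $e$ has an arbitrary real weight $w_e(a)$. A leaf of depth $k$ records queries $e_1,\dots,e_k$ and answers $x_1,\dots,x_k$.

**Definition 2.** A vector $y\in\{0,\dots,N-1\}^k$ *matches* this leaf if
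$$\sum_iy_i=\sum_ix_i\qquad\text{and}\qquad\sum_iw_{e_i}(y_i)\le\sum_iw_{e_i}(x_i).$$

The vector $y$ need not describe a branch of the tree.

**Theorem 2.** *Let $N\ge2^{10}$, and let $\mathcal L$ be a nonempty set of leaves of equal depth. Some leaf in $\mathcal L$ is matched by at least $|\mathcal L|/Q$ vectors, where $Q=\exp(O(\log^5N))$.*

*Proof of Theorem 1.* We round probabilities instead of lengths, as is done in approximate knapsack counting [19]. Write $X_e=F_e^{-1}(U_e)$, where $F_e^{-1}$ is the quantile function and the $U_e$ are independent and uniform on $(0,1)$.

Put $r=m/(m+1)$. Edge $e$ has *level* $a\ge0$ if $r^{a+1}<U_e\le r^a$, which happens with probability $(1-r)r^a$. Set $w_e(a)=F_e^{-1}(r^{a+1})$. Then
$$X_e\ge w_e(a)\ \text{ at level }a,\qquad X_e\le w_e(a)\ \text{ at level }a+1.\tag{1}$$
Let $N=\max\{2^{10},\,m,\,\lceil(m+1)\ln(2m/p)\rceil\}$. The probability that some edge has level $N$ or more is at most $mr^N\le p/2$.

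Consider the game in which the traveller sees only levels, and wins by completing a path whose levels are all below $N$ and whose weights sum to at most $t$. Any policy can be simulated in this game by sampling $U_e$ conditionally on its level. By (1), the game has value at least $A-p/2\ge A/2$. All levels from $N$ upward can be merged into one losing outcome, so the game is finite and a deterministic decision tree attains its value.

Group the winning leaves by their depth $k$ and their sum of levels $c$. There are at most $2N^3$ groups. Every leaf in a group has the same probability $\beta=(1-r)^kr^c$. Some group $\mathcal L$ therefore satisfies $|\mathcal L|\beta\ge A/(4N^3)$.

Take the leaf given by Theorem 2, and let $\pi$ be its path. For each matching vector $y$, consider the event that every $e_i$ has level $y_i+1$. It has probability $\beta r^k\ge\beta/3$, and by (1) it makes $\pi$ on time. These events are disjoint, so
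$$p\ge\frac{|\mathcal L|\beta}{3Q}\ge\frac{A}{12N^3Q}.$$
Finally, $\log N=O(\log(mL))$. No step used the structure of the family of paths. ∎

## 4 Counting outcomes along one branch

We now prove Theorem 2. We choose a typical leaf and reserve a few of its positions. We then resample the leaf's answers in many ways, each with a small error in the two sums of Definition 2. The reserved positions remove the error.

Let $k\ge1$ be the common depth, the case $k=0$ being trivial. Put
$$\ell=\lceil\log_2N\rceil,\qquad s=16\ell,\qquad R=20\ell,\qquad\tau=9\ell Rs=O(\ell^3).$$

### 4.1 Moves and frames

A *move* $z=(e,a,b)$ changes variable $e$ from value $a$ to value $b$. There are at most $N^3$ moves. The *reverse* of $z$ is $\bar z=(e,b,a)$, and the *vector* of $z$ is
$$v(z)=(c(z),w(z))=(b-a,\ w_e(b)-w_e(a)).$$
We say that $(c,w)$ *dominates* $(c',w')$ if $c=c'$ and $w\le w'$. Domination is preserved by addition. A vector $y$ matches a leaf exactly when $\sum_iv(e_i,x_i,y_i)$ dominates $0$.

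A tuple of moves $(z_1,\dots,z_s)$ is *balanced* if each of $v(z_1)$ and $-v(z_1)$ is dominated by a subset sum of $v(z_2),\dots,v(z_s)$. The empty sum is allowed.

A list of integers is *dissociated* if its subset sums are distinct. Its *span* is the set of its combinations with coefficients in $\{-1,0,1\}$.

**Definition 3.** A *frame* consists of moves $u_1,\dots,u_D$, with $D\ge0$, for which $c(u_1),\dots,c(u_D)$ is dissociated, together with a move $u_*$ for which $c(u_*)$ lies in the span of this list.

The $2^D$ subset sums lie among $D(N-1)+1$ consecutive integers, so $D\le2\ell$. There are thus $\exp(O(\ell^2))$ frames.

For each frame and each $g$ in its span, fix $\delta(g)\in\{-1,0,1\}^D$ with $g=\sum_j\delta_j(g)c(u_j)$ and $\delta(-g)=-\delta(g)$. When $c(z)$ is in the span, define the residue $\omega(z)$ by
$$v(z)=\sum_j\delta_j(c(z))\,v(u_j)+(0,\omega(z)).\tag{2}$$
Put $\omega_*=|\omega(u_*)|$. A move is *regular* if $c(z)$ is in the span and $|\omega(z)|\le\omega_*$. For a regular move set
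$$\varphi(z)=\big(\delta(c(z)),\ \omega(z)/\omega_*\big)\in[-1,1]^{D+1},$$
with $0/0=0$. For an irregular move set $\varphi(z)=0$. Reversal preserves regularity, and $\varphi(\bar z)=-\varphi(z)$.

### 4.2 Choosing the leaf

Draw a leaf uniformly from $\mathcal L$, and let $\nu_i$ be the conditional law of $x_i$ given the earlier answers. These answers also determine $e_i$. We have
$$\prod_i\nu_i(x_i)=1/|\mathcal L|.\tag{3}$$
Every nonzero value of $\nu_i$ is at least $1/|\mathcal L|$, and $\ln|\mathcal L|\le N\ln N\le N^2$. We use two families of tests.

*First family.* Choose a frame, and fix all entries but one of an $s$-tuple of moves. Let $Z$ be the set of irregular moves that make the tuple balanced when placed in the free entry. For each choice of sign, take the test
$$\psi_i(a,b)=\pm\frac{1}{4s}\big(\mathbf 1_Z(e_i,a,b)-\mathbf 1_Z(e_i,b,a)\big).$$
There are $\exp(O(\ell^2))$ such tests.

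*Second family.* Choose a frame and a set $I\subseteq\{1,\dots,k\}$ of at most $\tau$ positions. Put $\varphi_i(a,b)=\varphi(e_i,a,b)$ for $i\notin I$, and $\varphi_i=0$ for $i\in I$. Let
$$\Psi_i(a,b)=\big(\varphi_i(a,b),\ \ln\nu_i(a)-\ln\nu_i(b)\big).$$
Take the test $\psi_i=\theta\cdot\Psi_i$ for every $\theta\in[-N^2,N^2]^{D+2}$ whose coordinates are multiples of $N^{-4}$. There are $\exp(O(\ell^4))$ such tests. Since $\|\Psi_i\|_\infty\le N^2$, rounding an arbitrary $\theta$ in this cube to the grid changes the score by at most $(D+2)/N\le1$.

By Lemma 1 and the union bound, there are $\lambda_1=O(\ell^2)$, $\lambda_2=O(\ell^4)$ and a leaf of $\mathcal L$ with the following properties.

**Fact 1.** *Every test of the first family has score at least $-\lambda_1$.*

**Fact 2.** *For every frame, every $I$ with $|I|\le\tau$, and every $\theta\in[-N^2,N^2]^{D+2}$, the test $\theta\cdot\Psi_i$ has score at least $-\lambda_2$.*

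We fix this leaf. From now on $e_i$, $x_i$ and $\nu_i$ are not random.

### 4.3 Few moves are irregular

A *block* is a set of at most $s$ moves of the form $(e_i,x_i,b)$, at distinct positions $i$. Its vector is the sum of their vectors. A move $z$ is *absorbable* if, for every set of at most $\tau$ positions, each of $v(z)$ and $-v(z)$ is dominated by the vector of a block avoiding those positions. The moves $(e,a,a)$ are absorbable, and so is the reverse of any absorbable move.

Choose absorbable moves $u_1,\dots,u_D$ with $c(u_1),\dots,c(u_D)$ dissociated and $D$ as large as possible. By maximality, $c(z)$ lies in the span for every absorbable $z$. Choose an absorbable $u_*$ maximizing $|\omega(u_*)|$, and reverse it if necessary so that $\omega(u_*)=-\omega_*$. (We take the coefficients $\delta$ in Section 4.1 to depend only on $u_1,\dots,u_D$.)

We fix this frame. In it, *every absorbable move is regular*. Let $U$ be the set of irregular moves, and define a measure on moves by
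$$\gamma(Z)=\sum_i\sum_b\nu_i(b)\,\mathbf 1_Z(e_i,x_i,b).$$

**Lemma 3.** $\gamma(U)\le\max\{16s^2\lambda_1,\ 2(s\tau+s^2)\}=O(\ell^4)$.

*Proof.* Suppose not. Let $\rho$ be the restriction of $\gamma$ to $U$, normalized to a probability distribution. Let $\rho^\circ$ be the law obtained by drawing from $\rho$ and reversing the move with probability $1/2$.

Draw $z_1,\dots,z_s$ independently from $\rho^\circ$. By Lemma 4 below and exchangeability, the probability that no subset sum of $v(z_2),\dots,v(z_s)$ dominates $-v(z_1)$ is at most $2\ell/s=1/8$. Reversing $z_1$ preserves the joint law, so the same holds for $v(z_1)$. The tuple is therefore balanced with probability at least $3/4$.

We transfer this to $\rho$, in the spirit of [4]. Let $Z\subseteq U$ be a set from the first family for our frame, and let $\bar Z\subseteq U$ be its reversal. Apply $\exp u\le1+u+u^2$ for $|u|\le1$, and $\ln(1+u)\le u$, to the scores in Fact 1. This gives
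$$-\lambda_1\le\pm\frac{\gamma(Z)-\gamma(\bar Z)}{4s}+\frac{\gamma(U)}{16s^2}.$$
Since $\lambda_1\le\gamma(U)/(16s^2)$, we obtain
$$|\rho(Z)-\rho^\circ(Z)|=\frac{|\gamma(Z)-\gamma(\bar Z)|}{2\gamma(U)}\le\frac1{4s}.$$
Now replace $\rho^\circ$ by $\rho$ in one entry of the tuple at a time. Conditioning on the other entries shows that each replacement changes the probability of balance by at most $1/(4s)$. Thus $s$ independent draws from $\rho$ are balanced with probability at least $1/2$. Fix $z_1\in U$ for which the conditional probability of balance is at least $1/2$.

A draw from $\rho$ has the form $(e_i,x_i,b)$, and falls at any given position with probability at most $1/\gamma(U)$. Take any set of at most $\tau$ positions. The probability that one of $z_2,\dots,z_s$ falls in this set, or that two of them share a position, is at most $(s\tau+s^2)/\gamma(U)<1/2$. Some balanced tuple therefore has neither defect, and it supplies blocks avoiding the set that dominate $v(z_1)$ and $-v(z_1)$.

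Hence $z_1$ is absorbable, and so regular. This contradicts $z_1\in U$. ∎

**Lemma 4.** *Let $a_1,\dots,a_s$ be vectors of moves, and let $\varepsilon_1,\dots,\varepsilon_s$ be independent uniform signs. Call $j$ stuck if no subset sum of the vectors $\varepsilon_ia_i$, $i\ne j$, dominates $-\varepsilon_ja_j$. The expected number of stuck indices is at most $2\ell$.*

*Proof.* Put $\xi_i=(1-\varepsilon_i)/2$, so that $\xi$ is uniform on $\{0,1\}^s$. Let $B(\xi)$ be the set of $\xi'\in\{0,1\}^s$ for which $\sum\xi'_ia_i$ dominates $\sum\xi_ia_i$.

Flipping a set $J$ of coordinates of $\xi$ adds $\sum_{i\in J}\varepsilon_ia_i$ to its sum. Every member of $B(\xi)$ therefore agrees with $\xi$ at all stuck indices. If at least $q$ indices are stuck, then $|B(\xi)|\le2^{s-q}$.

The first coordinate of $\sum\xi_ia_i$ takes at most $sN$ values. For each value, at most $2^{s-q}$ points have $|B(\xi)|\le2^{s-q}$. Indeed, among these points, one whose sum has the largest second coordinate contains all of them in its set $B(\xi)$.

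So at least $q$ indices are stuck with probability at most $\min\{1,sN2^{-q}\}$. Summing over $q\ge1$ gives at most $\log_2(sN)+2$, which is at most $2\ell$ because $\ell\ge10$. ∎

### 4.4 Resampling and repair

*Proof of Theorem 2.*

**Reserving positions.** Greedily choose blocks on pairwise disjoint sets of positions: $2R$ blocks dominating each of the vectors $\pm v(u_j)$, and $R$ blocks dominating $v(u_*)$. They occupy at most $(4D+1)Rs\le\tau$ positions, so absorbability lets the greedy choice finish. Let $I$ be the set of these positions. Let $\varphi_i$ and $\Psi_i$ refer to our frame and this $I$.

**Resampling.** Let $\Lambda(\theta)$ be the score of the test $\theta\cdot\Psi_i$. It is smooth and convex, and $\Lambda(0)=0$. Keeping only the terms $b=x_i$ and using (3) gives $\Lambda(\theta)\ge-\ln|\mathcal L|\ge-N^2$.

Hence $\Lambda(\theta)+\|\theta\|_1$ has a minimizer $\theta^*$, with $\|\theta^*\|_1\le N^2$. Its optimality conditions give
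$$\|\nabla\Lambda(\theta^*)\|_\infty\le1,\qquad\theta^*\cdot\nabla\Lambda(\theta^*)\le0.\tag{4}$$
Let $Y_1,\dots,Y_k$ be independent, with laws
$$q_i(b)\propto\nu_i(b)\exp\big(\theta^*\cdot\Psi_i(x_i,b)\big).$$
Then $\nabla\Lambda(\theta^*)=\mathbf E\sum_i\Psi_i(x_i,Y_i)$. By (4) and Fact 2, the relative entropy of $\prod q_i$ with respect to $\prod\nu_i$ is
$$\mathrm{KL}=\theta^*\cdot\nabla\Lambda(\theta^*)-\Lambda(\theta^*)\le\lambda_2.$$
Let $H$ be the entropy of $Y$. By (3), the last coordinate of $\nabla\Lambda(\theta^*)$ equals $-\ln|\mathcal L|+H+\mathrm{KL}$. So (4) yields
$$H\ge\ln|\mathcal L|-\lambda_2-1,\qquad\Big\|\mathbf E\sum_i\varphi_i(x_i,Y_i)\Big\|_\infty\le1.$$

Let $J(y)$ be the number of positions at which $(e_i,x_i,y_i)$ is irregular. The Gibbs variational inequality and Lemma 3 give
$$\mathbf EJ(Y)\le\mathrm{KL}+\ln\mathbf E_{y\sim\prod\nu_i}\exp J(y)\le\lambda_2+2\gamma(U)=O(\ell^4).$$
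Apply Lemma 2 with $d=D+2$ and $f_i(b)=\big(\varphi_i(x_i,b),\ \mathbf 1_U(e_i,x_i,b)\big)$. We obtain a set $\mathcal Y$ of at least $|\mathcal L|\exp(-O(\ell^4))$ vectors $y$, each satisfying
$$\Big\|\sum_i\varphi_i(x_i,y_i)\Big\|_\infty\le8d+2\le R,\qquad J(y)=O(\ell^4).\tag{5}$$

**Repair.** Take $y\in\mathcal Y$. Reset $y_i$ to $x_i$ whenever $i\in I$ or the move at $i$ is irregular. This does not change the sum in (5). By (2), the total vector of the remaining moves is
$$h=\sum_j\kappa_jv(u_j)+(0,\omega),\qquad\kappa_j\in\mathbb Z,\quad|\kappa_j|\le R,\quad|\omega|\le R\omega_*.$$
With $\delta^*=\delta(c(u_*))$, equation (2) also gives
$$h+R\,v(u_*)-\sum_j(\kappa_j+R\delta^*_j)\,v(u_j)=(0,\ \omega-R\omega_*).$$
The right side dominates $0$. Each integer $\kappa_j+R\delta_j^*$ has absolute value at most $2R$. We can therefore replace every copy of $v(u_*)$ or $\pm v(u_j)$ added to $h$ by its own reserved block. All positions in $I$ currently hold their original values, so we may perform the moves of these blocks. The resulting vector matches the leaf.

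The repair changes at most $\tau+J(y)=O(\ell^4)$ coordinates. Each repaired vector thus comes from at most $(N^2+1)^{O(\ell^4)}=\exp(O(\ell^5))$ members of $\mathcal Y$. The leaf is matched by at least $|\mathcal L|\exp(-O(\ell^5))$ vectors. ∎

## 5 Particular distributions

### 5.1 Bernoulli distributions: a superpolynomial gap

**Theorem 3.** *For all integers $k\ge2$ and $d\ge1$ there is a directed series-parallel instance with $m=2kd$ edges, each of constant or scaled Bernoulli nonnegative length, such that*
$$A/p\ge k^d/12\qquad\text{and}\qquad\ln(1/p)\le2^d\ln(dk^2).$$

Taking $d=\lfloor\log_2k\rfloor$ gives $L=O(m)$ and gap $m^{\Omega(\log m)}$. The instance below then has $O(m^2)$ bits. Taking $k=2$ gives gap at least $2^{m/4}/12$.

*Proof.* A *fan* consists of a spine $v_0\to v_1\to\dots\to v_k$ and an exit edge from each $v_i$, $i\ge1$, to a common end node. Join $d$ fans in series. Put
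$$\eta=\frac1{dk^2},\qquad\epsilon_j=\eta^{2^{j-1}},\qquad\beta=\prod_{j=1}^d\epsilon_j,\qquad W_j=(k^2+1)^j.$$
In fan $j$, spine edge $i$ is *lucky* with probability $\epsilon_j$, and then has length $0$. Otherwise it has length $iW_j$. Exit $i$ has length $\big(k^2-\binom i2\big)W_j$.

A route using exit $i$ spends $(k^2+Z_j)W_j$ in this fan, where $Z_j$ is $i$ minus the sum of the indices of the lucky edges travelled. Set $t=k^2\sum_jW_j$.

Fix a path. The $Z_j$ are independent integers with $|Z_j|\le k^2$. By the choice of the $W_j$, the path is on time only if all $Z_j$ vanish, or the nonzero $Z_j$ with the largest index is negative.

A negative $Z_j$ requires two lucky edges in fan $j$. Since $\epsilon_j=\eta\prod_{h<j}\epsilon_h$,
$$\Pr(Z_j<0)\le k^2\epsilon_j^2=\frac1d\prod_{h\le j}\epsilon_h.$$
The event $Z_j=0$ requires two lucky edges, or luck on the last spine edge travelled. So $\Pr(Z_j=0)\le\epsilon_j+k^2\epsilon_j^2\le(1+1/d)\epsilon_j$. Together these bounds give
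$$p\le(1+1/d)^d\Big(\beta+d\cdot\frac\beta d\Big)<6\beta.$$
Taking the first exit in every fan shows that $p\ge\beta\ge\eta^{2^d}$.

Now let the traveller leave each fan immediately after its first lucky edge. This makes $Z_j=0$ with probability $1-(1-\epsilon_j)^k\ge k\epsilon_j(1-k\eta)$. Hence
$$A\ge k^d\beta(1-dk\eta)\ge k^d\beta/2.\qquad∎$$

We return to the proposal of [14]. The *replanning policy* chooses, at every node, a continuation to a simple $ST$-path with the largest conditional probability of being on time. It follows that continuation for one edge.

**Corollary 1.** *For independent lengths, replanning succeeds with probability at least $A\exp(-O(\log^5(mL)))$. On some series-parallel instances with $L=O(m)$, it succeeds with probability at most $A\,m^{-\Omega(\log m)}$.*

*Proof.* Travelling an edge preserves the expected conditional success probability of the current plan, and replanning cannot decrease it. So replanning succeeds with probability at least $p$, and Theorem 1 applies.

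For the second claim, take $d=\lfloor\log_2k\rfloor\ge2$ above. Add an edge from $S$ to $T$ of length $0$ with probability $6\beta$, and of length $t+1$ otherwise. This edge is the unique best path, so replanning takes it and succeeds with probability $6\beta$. We still have $A\ge k^d\beta/2$. ∎

### 5.2 Normal distributions: a nearly linear gap

For the main model of [14], classical methods give a smaller bound. The upper bound is a peeling argument for self-normalized martingales [7]. The lower bound is the familiar effect of repeated significance testing [1].

**Theorem 4.** *For independent normal lengths, with zero variances allowed, $A/p=O(nL\log(nL))$. For every $n\ge3$ and $p\in(0,1)$, some such instance has $A/p\ge\frac12\min\{n-2,1/p\}$.*

*Proof.* Write $p=\Phi(-z)$, where $\Phi$ is the standard normal distribution function. For the upper bound we may assume $z\ge1$.

Write the length at step $i$ of a policy as $\mu_i-\sigma_iZ_i$. Here $\mu_i$ and $\sigma_i$ are known before the step, and $Z_i$ is conditionally standard normal. Pad the run to $n$ steps with $\mu_i=\sigma_i=0$, and put $\sigma^2=\sum_i\sigma_i^2$.

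A path of variance zero is never on time, since $p<1$. Every other path has mean at least $z$ standard deviations above $t$. Success therefore implies $\sigma>0$ and $\sum_i\sigma_iZ_i\ge z\sigma$.

For $1\le j\le n$ and integers $0\le h\le2z\ln(nz^2)$, put $\theta=z/(\sigma_j(1+1/z)^h)$, or $\theta=0$ if $\sigma_j=0$. The variable
$$M_{j,h}=\exp\sum_{i\ge j}\big(\theta\sigma_iZ_i-\theta^2\sigma_i^2/2\big)$$
has expectation 1.

Consider a successful run with all $Z_i\le2z$. Let $j$ be its first step with $\sigma_j\ge\sigma/(nz^2)$. The earlier steps contribute at most $2\sigma/z$ to $\sum_i\sigma_iZ_i$. Since $1\le\sigma/\sigma_j\le nz^2$, some allowed $h$ gives $a=\theta\sigma\in[z,z+1]$. Then
$$\ln M_{j,h}\ge a(z-2/z)-a^2/2\ge(z^2-9)/2.$$
Markov's inequality and the union bound give
$$A\le n\exp(-2z^2)+O(nz\log(2nz))\exp(-z^2/2).$$
The upper bound follows from $p\ge\exp(-z^2/2)/(6z)$ and $z^2\le2L$.

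For the lower bound, take one fan with $k=n-2$. Give spine edge $i$ standard deviation $W^i$. Choose constant exit lengths so that every path is on time with probability exactly $p$. Let the traveller take the first exit that meets the deadline.

As $W\to\infty$, the standardized lengths of the $k$ paths converge to independent standard normal variables. The success probability therefore tends to $1-(1-p)^k$, which exceeds $\frac12\min\{kp,1\}$. ∎

## 6 Conclusion

For independent edge lengths and an exact deadline, observing the edges travelled improves the probability of arriving on time by at most a factor quasi-polynomial in $m$ and $L$. A superpolynomial improvement is possible on series-parallel graphs, and replanning can miss it.

The main open question is the correct power of $\log(mL)$ in the exponent, which lies between 2 and 5. It would also be useful to know which distributions besides the normal have a polynomial gap, and what remains of Theorem 1 when the edge lengths are weakly dependent.
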